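# Motion planning with push and pull moves when all boxes are movable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving a robot to a goal cell is known to be PSPACE-complete when it can push and pull boxes among fixed obstacles. We settle the case in which all boxes are movable, for rectangular boards, optional pulls and a common limit $k$ on the number of boxes pushed or pulled at once. The problem is PSPACE-complete for every finite $k\ge 1$. Without a limit it can be solved in polynomial time.

## 1 Introduction

The game PushPull-$k$ is played on a rectangular board. Some cells hold a box, and a robot stands on an empty cell. In one move the robot steps to an adjacent cell.

- If that cell is empty, the robot may pull along any number $j\le k$ of consecutive boxes lying directly behind it, including $j=0$.
- If that cell holds a box, the robot pushes the whole run of boxes starting there by one cell. The run must have at most $k$ boxes and be followed by an empty cell of the board.

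The question is whether the robot can reach a given goal cell. We write $k=*$ if there is no limit, and append "-F" if fixed obstacles are allowed. In the games Push and Pull only one of the two kinds of box move is available. In PushPull every move can be undone.

Table 1 lists the complexity of some of these games.

| Game type | Complexity | Reference |
|---|---|---|
| Push-1 | PSPACE-complete | [10, 6] |
| Push-$*$ | NP-hard | [9] |
| Pull-1 | NP-hard | [12] |
| Pull-$k$-F | PSPACE-complete | [1] |
| PushPull-$k$-F, $k$ finite | PSPACE-complete | [11, 5] |
| PushPull-$k$, $k$ finite | PSPACE-complete | Theorem 3.4 |
| PushPull-$*$ | in P | Theorem 4.5 |

*Table 1: Complexity of reaching a goal cell.*

Demaine et al. [3] asked whether any interesting block-moving puzzle is tractable. Polynomial algorithms are known under restrictions such as a monotone path of the robot [7]. Ritt [12] proposed a candidate without such restrictions: allow both pushes and pulls, and make all boxes movable. Later hardness proofs for push and pull moves, by Pereira, Ritt and Buriol [11], Demaine, Grosof and Lynch [4], and Demaine, Hendrickson and Lynch [5], use fixed obstacles or thin walls. Ani et al. [1] list the case without them as open.

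The difficulty is that thick walls do not hold a robot that pushes and pulls. Once it stands in an empty $2\times3$ rectangle, it can dig its way to every cell (Lemma 4.2).

In this paper we show that Ritt's candidate is indeed tractable for $k=*$, and that it is PSPACE-complete for every finite $k$. Section 2 introduces gadgets made of movable boxes only. Section 3 uses them in a reduction from nondeterministic constraint logic [8], which is also the source problem in [11, 1, 10]. Our crossover follows the idea of the exclusive crossings of [3]. Section 4 determines the set of reachable cells in PushPull-$*$. The travelling rectangle used there resembles the mobile clusters of vacancies in constrained lattice gases [2].

## 2 Gadgets without fixed boxes

In this section and the next, $k$ is finite.

A *corridor* is a horizontal or vertical segment of at least two cells, directed from its first to its last cell. The $k$ cells that prolong it at either end form its back and its front *pocket*. The outermost cell of a pocket is its *tip*. A corridor and its pockets form a *track*. Each corridor owns two *piles* of $k$ boxes, a back pile and a front pile.

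All cells outside the tracks are *wall cells* and initially hold a box. These boxes are movable under the rules, but we will prove that they never move.

A *successor* of a corridor $A$ is a perpendicular corridor that starts at a cell of $A$ other than the first. This cell is a *junction*. A *wire* is a sequence of corridors, each starting at the last cell of the previous one. We connect the following gadgets, and their rotations and reflections, by wires.

**Fork.** A corridor has a second successor, which starts at an interior cell.

**Merge.** Two corridors lead from $(0,0)$ and from $(4k+2,0)$ to $(2k+1,0)$, where a common successor starts.

**Lock.** One wire comes up the column $x=0$, follows a *short corridor* from $(0,0)$ to $(1,0)$, and continues up the column $x=1$. A second wire is its image under the half-turn about $(k+1,0)$. The front pockets of the two short corridors share the tip $(k+1,0)$. The purpose is that only one of the two wires can be open at a time.

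**Contact.** One wire arrives from the west along $y=0$ and turns north at $(-k,0)$. Another arrives from the south along $x=0$ and turns east at $(0,-k)$. The front pockets of the arriving corridors share the tip $c=(0,0)$. The back pockets of the leaving corridors share the tip $d=(-k,-k)$.

```
# # # # ^ # # # # v # # #        # # ^ # # # #
# # # o . # # # o . # # #        # # . # # # #
# # # o . # # # o . # # #        > . . o c # #
# o o . . o * o . . o o #        # # o # o # #
# # # . o # # # . o # # #        # # d o . . >
# # # . o # # # . o # # #        # # # # . # #
# # # ^ # # # # v # # # #        # # # # ^ # #
```

*Figure 1: The tracks of a lock (left) and a contact (right) for $k=2$. Dots and arrows are corridor cells, `o` marks pockets, `*`, `c` and `d` are shared tips, and `#` marks wall cells.*

**Ring.** A ring is a closed wire that forms a simple polygon. We call its corridors *sides* and regard them as undirected. Besides the piles of its sides, a ring owns $k$ *spare boxes*. An *entry corridor* comes from outside and ends at an interior cell $J$ of a side. Going clockwise from the side of $J$, we call the next side the *first side* and the final one the *last side*. No contact lies at an end of these two sides.

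In every contact one wire is a corner of a ring. The other wire, the *reader*, lies outside that ring. The contact is *positive* if the reader runs clockwise along the ring, and *negative* otherwise. Thus at a positive contact $c$ lies straight ahead of a robot that arrives at the corner clockwise. At a negative contact it lies ahead of one that arrives counterclockwise. Going clockwise from $J$, all negative contacts precede all positive ones.

There is only one box for the shared tip $d$. It belongs to the ring, and the back pile of the reader's leaving corridor has only $k-1$ boxes of its own. It will borrow the box on $d$ when needed.

**Crossover.** To let two wires $L$ and $R$ cross, we merge them and then fork them again, using two locks. The first lock joins the input of $L$ to the output of $R$. The second joins the input of $R$ to the output of $L$. In both cases the two wires are neighbours around the crossing and run in opposite directions, as a lock requires. So the crossover is planar. A robot that enters on $L$ holds the first lock open and can only leave on $L$, and likewise for $R$.

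We keep gadgets and unrelated wires far apart, and give all corridors outside merges and locks more than $2k+2$ cells. The layout then has three properties, which can be read off the coordinates above.

- **(L1)** Tracks meet only at junctions, at the tips $c$ and $d$ of contacts, and where the two collinear tracks of a merge or lock overlap.
- **(L2)** The cell beyond a tip is a wall cell, except for the front tips of the two collinear corridors of a merge or lock. Between such a tip and the first cell of the opposite corridor there are exactly $k$ cells.
- **(L3)** Outside locks, if a corridor cell is not a junction, then the next $k+1$ cells in both perpendicular directions are wall cells.

Finally we define the *standard position* of the boxes. For a corridor outside the rings, the back pile lies in the back pocket, and the front pile lies on the $k$ cells after the first cell. A ring has two standard positions.

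- *True:* the spare boxes lie consecutively in the interior of the last side. At each positive contact, the ring's pile in the pocket of $c$ is drawn out by one cell, so that it covers the corner and leaves $c$ empty. All other piles fill their pockets.
- *False:* the same with the first side and the negative contacts.

## 3 Hardness of PushPull-$k$

A *constraint graph* has maximum degree three and edge weights 1 and 2. An orientation is *legal* if every vertex has incoming weight at least 2. Suppose we are given a legal orientation and an edge $e^*$. It is PSPACE-complete to decide whether $e^*$ can be reversed by a sequence of single edge reversals through legal orientations [8]. We call an edge *true* when it has its initial direction and *false* otherwise.

We build one ring for each edge $e$. Consider every assignment to the at most four edges adjacent to $e$ under which both ends of $e$ have incoming weight at least 2 without $e$. For each such assignment we add a *route* from the start to the entry corridor of $e$. The route reads each adjacent edge once, by a positive contact if the edge is assigned true and by a negative contact otherwise. Thus $e$ can be reversed in a legal orientation exactly when the orientation agrees with some route of $e$. One further route reads $e^*$ by a negative contact and ends at the goal cell.

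To draw this, place the rings in a row, with positive contacts on top, negative contacts at the bottom, and $J$ at the right end. The routes leave a common start corridor through a tree of forks and run from left to right. Each passes above the rings it reads as true, and below the rings it reads as false and its own ring. After the last ring it turns back above all rings and descends to its own ring. There the routes of that ring are joined by a tree of merges. (If a ring has no route, its entry corridor stays unconnected.) No route crosses itself or has a contact with its own ring. We replace each crossing of two routes by a crossover.

The result is a plane graph of polynomial size and maximum degree four. It has an orthogonal drawing of polynomial size with the same embedding [13]. We scale the drawing by a sufficiently large multiple of $k$ and insert the gadgets, adding a constant number of bends for each. We surround everything with $k+2$ layers of wall cells. Initially all boxes are in standard position, all rings are true, and the robot is on the first cell of the start corridor.

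A *path* is a sequence of corridors outside the rings that begins with the start corridor and continues by successors. It is *admissible* if there is no lock both of whose leaving corridors it contains.

**Lemma 3.1.** An admissible path follows an initial part of one route, except that it may end in the wrong output of a crossover, no later than the short corridor of that output's lock. It contains no corridor twice, and it contains no successor of its last corridor.

*Proof.* After the initial forks, the only choices are at the forks of crossovers. The wrong output runs through the lock that the path used on entering the crossover, so the path cannot continue beyond that lock. A route visits each gadget at most once. Hence the path repeats no corridor and does not contain both collinear corridors of a merge. If it contained a successor of its last corridor, one of these two things would happen. ∎

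We now describe all configurations that can occur. A description consists of an admissible path, the *trail*, and of one corner of each ring, its *seam*. The robot is either on the last corridor of the trail, or in the ring whose entry corridor ends the trail. It is not on a seam. The corridor or side on which we regard it as standing is called *current*.

Every corridor has an *anchor*, defined as follows.

- For the current corridor it is the robot's cell.
- For any other corridor of the trail it is the junction at which that corridor was left.
- For the remaining corridors outside the rings it is the first cell.
- For a side of a ring, delete the seam from the ring, which leaves a path of cells. The anchor is the cell of the side that is nearest along this path to the robot, or to $J$ if the robot is outside the ring.

On each of the two sides at a seam, the cells strictly between anchor and seam form an *arm*.

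A configuration is *regular* if the wall boxes are in place and it has a description with the following properties.

- **(a)** Each pile lies on its track, strictly on its own side of the anchor. The two front piles of a merge or lock are in their initial order along the line.
- **(b)** As an exception to (a), in each ring the spare boxes and the two piles at the seam form a single *heap* of $3k$ boxes. The heap lies on the seam, the two pockets at the seam, and the two arms. Each arm holds at most $k$ boxes, and at least one of the two tips holds a box of the heap.

Within a ring we allow boxes to be regrouped into piles and heap.

For contacts we use one convention. While the reader's leaving corridor is on the trail, its back pile includes the box borrowed from $d$, and the ring is described as if that box were still on $d$. At other times the $k-1$ boxes of this pile fill the pocket except for $d$. The convention causes no conflict: by Lemma 3.1, the robot cannot be in a ring while the trail runs through a contact of that ring.

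**Lemma 3.2.** Every reachable configuration is regular.

*Proof.* The initial configuration is regular. Take as the seam of each ring the corner between its last side and the side of $J$. We show that a move preserves regularity.

We use one observation throughout. If the anchor of a corridor is one of its ends, then the pile at that end fills its pocket. This has two consequences. First, the two short corridors of a lock are never both anchored at their last cells, since both piles would cover the shared tip. Second, at every corner of a ring at least one of the two tips holds a box of the ring. At the seam this is part of (b), and at any other corner one of the two sides is anchored there.

*1. Changing the current corridor.* When the robot is on a junction, both its row and its column can be made the line of the current corridor without changing any anchor. We extend or shorten the trail, pass between the entry corridor and the ring at $J$, or pass between two sides of a ring. By the first consequence above, an extended trail is still admissible.

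Suppose we extend the trail by the leaving corridor of a reader. The arriving corridor is anchored at its last cell, so its pile covers $c$. By the second consequence a box of the ring is on $d$, and we borrow it. When we remove this corridor from the trail, it is anchored at its first cell. Its back pile then fills the pocket, and we return the box on $d$.

*2. There are no sideways moves.* Suppose the robot is not on a junction. We claim that the next $k+1$ cells in both directions perpendicular to the current corridor hold boxes. Outside locks this is (L3).

In a lock, both cells of a short corridor are junctions. By symmetry it suffices to consider the first wire.

- From $(0,y)$ with $y<0$, the only cell in range that may not be a wall cell is $(1,y)$. It lies in the back pocket of the leaving corridor. That corridor is not on the trail, so the pocket is full.
- From $(1,y)$ with $y>0$, one such cell is $(0,y)$. It lies in the front pocket of the arriving corridor. That corridor is anchored at its last cell, so the pocket is full.
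- If $k=1$, the cell $(3,1)$ is also in range of $(1,1)$. It is the back pocket of the other wire's leaving corridor. That corridor is not on the trail, by admissibility, so the pocket is full.

By steps 1 and 2 we may assume that the move is along the current corridor $A$.

*3. The first $k$ boxes in either direction belong to $A$.* More precisely, they form the pile of $A$ on that side, or they belong to the heap. There are at least $k$ such boxes on the track. For a pile this is (a). For the heap, at most $2k$ of its $3k$ boxes are on the other arm and in the other pocket.

It remains to exclude foreign boxes that come earlier. By (L1) there are three places to check.

- At a junction other than a seam, the perpendicular corridor is anchored at that junction, so none of its boxes is there. For successors of $A$ this uses Lemma 3.1. If $A$ is the successor of a merge, there is a second perpendicular corridor. Its front pile lies beyond the front pile of the one on the trail, and so is not on the junction either.
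- A foreign box on a tip $c$ or $d$ comes after all boxes of $A$ in that direction.
- In a merge or lock, the opposite pile comes after the pile of $A$, by (a).

*4. The move preserves (a) and (b).* A move shifts only boxes among the first $k$ in one direction, and keeps their order. No box is pushed beyond a tip. Indeed, by (L2) the next cell is either a wall cell, or one of $k$ cells that must then be filled by the opposite front pile. So the boxes stay on the track. The robot stays in $A$, because $k$ boxes remain on the track on each side of it. This gives (a).

Suppose $A$ is a side at a seam. A box that is on the arm of $A$ after the move was on that arm before or has just moved. In both cases it is among the first $k$, so the arm still holds at most $k$ boxes. If the move takes a heap box off the tip of $A$, then that box was among the first $k$. The track of $A$ then holds only $k$ heap boxes, so the other pocket is full. This gives (b), unless the robot has stepped onto the seam.

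*5. Moving the seam.* Suppose the robot steps onto the seam $z$. Let $A'$ be the other side at $z$, and let $z'$ be the other end of $A'$. No box is on $z$ or on the arm of $A$. Hence the two pockets at $z$ and the arm of $A'$ hold exactly $k$ heap boxes each.

We declare the boxes in these pockets to be piles, and make $z'$ the seam. The new heap consists of the $k$ boxes in the interior of $A'$ and the two piles at $z'$. The side $A'$ was anchored at $z'$, so its pocket there is full, and its new arm holds exactly $k$ boxes. The other side at $z'$ keeps its anchor, and its arm contains only boxes of one pile. Both $A$ and $A'$ are now anchored at $z$, and all other anchors are unchanged. So (a) and (b) hold again. ∎

A ring *shows true* if the tip $c$ of one of its positive contacts holds no box of the ring. It *shows false* if the same holds for a negative contact.

**Lemma 3.3.** In a regular configuration with the robot outside a ring or on its cell $J$, the ring does not show both values.

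*Proof.* Order the corners clockwise from $J$. At a corner strictly before the seam, the side that leaves it clockwise is anchored at that corner. The pocket of this side there is full, and at a negative contact this is the pocket of $c$. Symmetrically, the pocket of $c$ is full at every positive contact strictly after the seam.

If the ring shows false, some negative contact is therefore not before the seam. Then all positive contacts are strictly after the seam, and the ring does not show true. ∎

**Theorem 3.4.** PushPull-$k$ without fixed obstacles is PSPACE-complete for every finite $k\ge1$.

*Proof.* A configuration takes polynomial space, so the problem is in PSPACE by Savitch's theorem. We show that the goal is reachable if and only if $e^*$ can be reversed.

Suppose the robot reaches the goal. Along its moves we maintain a legal orientation $\sigma$, reachable from the initial one, such that no ring that the robot is outside of shows the value opposite to $\sigma$. This holds initially, and a ring changes only while the robot is in it.

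When the robot enters the ring of $e$, the trail is a complete route of $e$, by Lemmas 3.1 and 3.2. At each contact of this route the reader's pile covers $c$. So the ring there shows the value being read, and $\sigma$ agrees with the route. Hence $e$ can legally be reversed in $\sigma$. When the robot leaves, the ring shows at most one value by Lemma 3.3. If it shows one, we give $e$ that value.

When the robot reaches the goal, the trail is the goal route. By the same argument $e^*$ is then false in $\sigma$.

Conversely, let the boxes be in the standard position of a legal orientation, with the robot at the start. The robot can follow any route that agrees with the orientation, pushing the front pile ahead of it in each corridor. The tips that it needs in locks and contacts are empty. In a merge, the two front piles just fit beyond the junction.

Suppose the route leads to a true ring; the other case is symmetric. The robot walks clockwise from $J$ and pushes every drawn-out pile back into its pocket. The tips $c$ are empty, because the route has no contact with this ring.

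The spare boxes can now be taken around any corner. The robot pushes them until one is on the corner. It walks the other way around the ring and pulls that box off the corner, together with those already transferred. It walks back and repeats this until all $k$ boxes are on the next side.

In this way the robot brings the spare boxes from the last side, over the side of $J$, to the first side. It then walks clockwise to $J$. On leaving each negative contact it pulls the pile behind it out by one cell. The ring is now in the standard position false. Finally the robot returns along its route, pulling each front pile back to its place.

Thus every legal reversal can be simulated. Once $e^*$ is false, the robot follows the goal route. ∎

## 4 Tractability of PushPull-$*$

From now on $k=*$. Empty cells, including the robot's, are *holes*, and a *line* is a row or a column.

Suppose a hole has $i$ holes to its left and $j$ holes to its right in its row. Its *window* in the row is the interval from $i$ cells to its left to $j$ cells to its right. Windows in columns are defined in the same way. Adjacent holes have the same window in their common line. Moves along a line preserve the number of boxes on each side of the robot. They therefore preserve the robot's window, and keep the robot inside it.

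If there is a further hole in some direction, the robot can *fetch* it. If the adjacent cell in that direction holds a box, it pushes once and steps back. Afterwards the adjacent cell is a hole.

Since moves can be undone, making moves does not change the set of reachable cells. Our algorithm makes moves until this set can be recognized.

Let $K$ be a connected set of holes that contains the robot. We call $K$ *closed* if it contains all holes of all lines that meet it. If $K$ is not closed, some line has two consecutive holes of which exactly one is in $K$. The robot walks to that one and fetches the other. This adds a cell to $K$ and removes none. We call this step *growing* $K$.

An *edge* of $K$ is a pair of adjacent cells of $K$. We call $K$ *thin* if no two edges join the same two rows or the same two columns. A thin set is a tree whose paths are monotone in both coordinates. In particular it meets every line in an interval.

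**Lemma 4.1.** If $K$ is closed, and is thin or a $2\times2$ square, then the reachable cells are exactly those of $K$.

*Proof.* While the robot stays in $K$, the holes that started outside $K$ are not in its lines and do not move. We ignore them.

Let $K$ be thin. For distinct $u,v\in K$, let $e_u(v)$ be the direction of the last step of the path from $u$ to $v$. We maintain that the robot is at some $u\in K$, and that the other holes can be labelled by the cells $v\ne u$ of $K$ so that hole $v$ is at $v+t\,e_u(v)$ for some $t\ge0$.

Consider a horizontal move; vertical moves are symmetric. If $v$ is in the row of $u$, then hole $v$ is in that row, on the same side of $u$ as $v$. If $v$ is in another row, then $e_u(v)$ is horizontal or, by monotonicity, points away from the row of $u$. So hole $v$ is not in the row of $u$. The robot's window is therefore the intersection of $K$ with its row, and it moves to a neighbour $u'\in K$.

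We relabel the holes of this row in order. The $j$-th hole on either side of $u'$ is at distance at least $j$, as required. For $v$ in other rows we have $e_{u'}(v)=e_u(v)$. So the invariant is preserved.

If $K$ is a square, divide the board into four quadrants at its centre. We maintain that the robot is in $K$ and that each quadrant has one hole. A line of the robot with two holes then has its window in $K$, and a move along it leaves one hole in each of the two quadrants. ∎

For the remaining cases we need two manoeuvres in a $3\times3$ square $Q$. We name its centre $O=(0,0)$ and its other cells by compass directions. Both manoeuvres can be rotated and reflected.

- **Shift.** Suppose $W,O,E$ are empty and the top row has one box. This box can be placed anywhere in the top row. For example, the robot pulls it from $NW$ to $N$, walks around it through the middle row, and pushes it to $NE$.
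- **Turn.** Suppose $O,N,E,NE,W$ are empty and $S$ holds a box. This box can be moved to $W$. The robot pulls it to $O$, walks through $NE$ to $E$, and pushes it west.

These manoeuvres move one box at a time. If a box is missing, the robot simply walks instead, so additional holes do no harm.

**Lemma 4.2.** A robot in an empty $2\times3$ rectangle can reach every cell of the board.

*Proof.* Let the rectangle be $\{0,1,2\}\times\{0,1\}$. The robot pulls the box at $(3,0)$ to $(1,0)$, walks around it through row 1, and pushes it to $(0,0)$. It then pulls the box at $(3,1)$ to $(2,1)$, walks around it through row 0, and pushes it to $(0,1)$. The rectangle has moved one cell to the right. So it can slide freely along its long side, which suffices if the board has two rows.

Otherwise the rectangle lies in a $3\times3$ square. The following turns and shifts rotate it. Here `x` is a box.

```
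...  turn  ...  shift  ..x  turn  .xx  shift  .xx  turn  ..x
...   ->   x..   ->    x..   ->   ...   ->    ...   ->   ..x
xxx        x.x         x..        x..         ..x        ..x
```

We slide the rectangle until it meets the column of the goal. We rotate it by this sequence or its mirror image, so that it still meets that column, and slide it to the goal. ∎

We say that the robot has a *seed* if it stands on one of five empty cells which, in suitable coordinates, are $W,O,E,N,NE$.

Suppose there is also a hole outside $Q$, either in row 1 or above $Q$ in one of its columns. If the top row of $Q$ has a box, the robot shifts it to the cell of that row nearest this hole and pushes it out of $Q$. The upper two rows of $Q$ are then empty, and Lemma 4.2 applies. We call this *completing* the seed.

**Lemma 4.3.** Suppose the robot has a seed and row 0 is the bottom row of the board. Let $I$ be the set of columns in the window of $O$ in row 0. If row 1 has exactly two holes and no column of $I$ has a hole above row 1, then the reachable cells are exactly $I\times\{0,1\}$. Otherwise all cells are reachable.

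*Proof.* By fetching, we make all of $I\times\{0\}$ empty. If row 1 has a third hole, then either $NW$ is empty or we can complete the seed.

Otherwise, repeated shifts move the two holes of row 1 to any two adjacent columns of $I$. So the robot reaches all of $I\times\{0,1\}$. If some column of $I$ has a hole above row 1, it moves the seed there and completes it.

In the remaining case, call the two holes of row 1 the *upper holes*. We maintain the following.

- The robot is in $I\times\{0,1\}$, and whenever it is in row 0 its window there is $I$.
- The upper holes lie above row 0, in columns $x_1<x_2$ with $x_1<\max I$ and $x_2>\min I$.

The robot's column contains at most one hole of row 0, at most one upper hole, and no other hole. A vertical move therefore stays in rows 0 and 1, leaves row 0 unchanged, and keeps the upper hole in its column.

A horizontal move in row 1 requires both upper holes to be in that row. The window is then $\{x_1,x_1+1\}$ or $\{x_2-1,x_2\}$, according to which of them the robot occupies. It lies in $I$, and the move preserves the inequalities.

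Finally, the window in row 1 has at most two cells. So the robot returns to row 0 at the hole where it left or at an adjacent hole, and its window there is again $I$. ∎

**Lemma 4.4.** Suppose the robot has a seed and all of $Q$ is on the board. If the rows and columns of $Q$ contain exactly five holes, then the reachable cells are exactly those of $Q$. Otherwise all cells are reachable.

*Proof.* Turns and shifts bring the seed into all eight of its rotated and reflected positions about $O$. So all of $Q$ is reachable. If a line of $Q$ has a hole outside $Q$, the robot turns the seed to face that hole and completes it.

Suppose there is a sixth hole inside $Q$. If it is $NW$, Lemma 4.2 applies. If it is $SW$ or $SE$, a shift gives a reflection of the fifth picture in the proof of that lemma, and a turn gives an empty rectangle.

If it is $S$, we may assume that the boxes of $Q$ occupy three corners. Shifts can then make any chosen corner the empty one. If the board equals $Q$, we are done. Otherwise, by symmetry, the cell $(0,-2)$ is on the board. The robot makes $NE$ the empty corner and, if $(0,-2)$ holds a box, pulls it to $S$. It now has a seed and a hole outside $Q$ in column 0, a case already treated.

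It remains to show that five holes confine the robot to $Q$. We claim that whenever it moves along a line, the situation is one of the following four types, up to the symmetries of $Q$. An entry such as $(\le0,\ge1)$ stands for one hole whose coordinates satisfy these bounds.

| Type | Row | Window | Holes outside the row |
|---|---|---|---|
| A | 0 | $[-1,1]$ | $(\le0,\ge1)$, $(\ge1,\ge1)$ |
| B | 1 | $[0,1]$ | $(\ge1,\le0)$, $(\le0,\le0)$, $(\le0,\le0)$ |
| C | 0 | $[0,1]$ | $(\ge1,\ge1)$, $(\le0,\ge1)$, $(\le0,\le-1)$ |
| D | 0 | $[-1,0]$ | $(0,\ge1)$, $(\ge1,\ge1)$, $(\ge1,\le-1)$ |

With the robot at $O$, the middle row of the seed has type A. Moves along a row preserve its type. The robot can switch to its column $x$ only if that column contains another hole. The next table lists all ways in which this can happen.

| From | $x$ | Other holes in the column | Window | Holes outside the column | To |
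|---|---|---|---|---|---|
| A | $-1$ | one above | $[0,1]$ | $(\ge0,0)$, $(\ge0,0)$, $(\ge1,\ge1)$ | B |
| A | 0 | one above | $[0,1]$ | $(\le-1,0)$, $(\ge1,0)$, $(\ge1,\ge1)$ | C |
| A | 1 | one above | $[0,1]$ | $(\le0,0)$, $(\le0,0)$, $(\le0,\ge1)$ | B |
| B | 0 | two below | $[-1,1]$ | $(\ge1,1)$, $(\ge1,\le0)$ | A |
| B | 0 | one below | $[0,1]$ | $(\ge1,1)$, $(\ge1,\le0)$, $(\le-1,\le0)$ | C |
| B | 1 | one below | $[0,1]$ | $(\le0,1)$, $(\le0,\le0)$, $(\le0,\le0)$ | B |
| C | 0 | one on each side | $[-1,1]$ | $(\ge1,0)$, $(\ge1,\ge1)$ | A |
| C | 0 | one above | $[0,1]$ | $(\ge1,0)$, $(\ge1,\ge1)$, $(\le-1,\le-1)$ | C |
| C | 0 | one below | $[-1,0]$ | $(\ge1,0)$, $(\ge1,\ge1)$, $(\le-1,\ge1)$ | D |
| C | 1 | one above | $[0,1]$ | $(\le0,0)$, $(\le0,\ge1)$, $(\le0,\le-1)$ | B |
| D | 0 | one above | $[0,1]$ | $(\le-1,0)$, $(\ge1,\ge1)$, $(\ge1,\le-1)$ | C |

In each case, exchanging the two coordinates gives the stated type. In the first case we reflect $x$ beforehand. All windows lie in $[-1,1]$, so the robot stays in $Q$ and no further hole ever enters its lines. ∎

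**Theorem 4.5.** In PushPull-$*$ without fixed obstacles, on a rectangular board with $N$ cells, the set of reachable cells can be computed in time $O(N^2)$.

*Proof.* Start with the robot's cell as $K$ and grow $K$ until it is closed. This takes at most $N$ steps of time $O(N)$ each. If $K$ is thin, Lemma 4.1 gives the answer.

Otherwise, by symmetry, two edges of $K$ join the same two rows. The robot goes to the left one of these edges and fetches a hole from the right in each of the two rows. It now stands in an empty $2\times2$ square. If this square is closed, Lemma 4.1 gives the answer. If not, growing it once produces a seed, and Lemma 4.3 or Lemma 4.4 applies. Their conditions can be tested in time $O(N)$. ∎

## 5 Open questions

Our results assume that the limits for pushing and pulling are equal. With different limits a move cannot always be undone, and both proofs use the equality. We do not know where the border of tractability lies in that case. In particular, is the game still polynomial if the robot pushes any number of boxes but pulls only one?

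For PushPull-$*$ we have only decided which cells can be reached. The complexity of finding a shortest solution and of the storage version is left open, as is the case of boards of higher dimension.
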